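# A Short Proof of the Inapproximability of Submodular Edge Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iwata and Nagano showed that polynomially many value oracle calls do not suffice to approximate the submodular edge cover problem on $k$ vertices within a factor of $o(k/\ln^2 k)$. We give a short proof that uses neither random graph theory nor Chernoff bounds. It hides a single random perfect matching, and its probability estimate comes down to the identity $\binom{m}{t}\frac{(m-t)!}{m!}=\frac1{t!}$. The proof covers randomized algorithms and monotone cost functions, and it excludes every factor $o(k\ln\ln k/\ln k)$. A separate randomized algorithm shows that this stronger bound is tight for simple graphs, up to a constant factor.

## 1. Introduction

A real-valued function $\rho$ on the subsets of a finite set $F$ is *submodular* if $\rho(X)+\rho(Y)\ge\rho(X\cup Y)+\rho(X\cap Y)$ whenever $X,Y\subseteq F$. Given an oracle for its values, one can minimize such a function in polynomial time [8, 12]. Under even simple constraints, however, good approximate solutions may require superpolynomially many oracle calls [6, 9, 11, 13]. This paper concerns the following constraint.

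**Submodular Edge Cover:**
The input is a simple graph $H=(W,F)$ with $k$ vertices, none of them isolated, and a value oracle for a nonnegative submodular function $\rho$ on $2^F$ with $\rho(\emptyset)=0$. An *edge cover* is a set of edges that meets every vertex. The task is to find an edge cover $X$ of least cost $\rho(X)$. We write OPT for this least cost.

Iwata and Nagano [9] gave approximation algorithms for several covering problems with submodular costs, including a $k$-approximation for this one. Their main hardness theorem [9, Theorem 10] states that a factor of $o(k/\ln^2k)$ cannot be achieved with polynomially many oracle calls, even for monotone costs. This is the theorem that we reprove.

Their proof gives a discount on the edges of a hidden binomial random graph. It needs a theorem of Erdős and Rényi [3] to find a perfect matching in that graph. It then applies a Chernoff bound twice, once for large queries and once for small ones. Goel, Karande, Tripathi, and Wang [6] excluded factors $\mathrm O(k^{1-\varepsilon})$ for the related perfect matching problem, and Iyer, Jegelka, and Bilmes [10] gave curvature-dependent bounds for both problems. These arguments also depend on a random edge set containing a perfect matching with high probability.

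In this paper, the hidden set is a uniformly random perfect matching. It is always an edge cover and its size is fixed, so neither an existence theorem nor a concentration bound for its size is needed. Its edges are not independent, but one count of permutations handles queries of all sizes. The count also improves the lower bound to $\Omega(k\ln\ln k/\ln k)$, and we show that a randomized algorithm attains this order. To our knowledge, the tight order had not been determined before.

The framework of the proof is not new. Comparing a hidden function with a fixed one is the method of Feige, Mirrokni, and Vondrák [4], Goemans *et al.* [7], and Svitkina and Fleischer [13]. Our two functions have the form used in [7, 9, 13]. The closest argument we know is that of Jegelka and Bilmes [11, Theorem 1] for submodular $(s,t)$-cuts. They also hide a feasible solution, reduce to queries of one size as in [13], and then apply a Chernoff bound to independently chosen edges. What we add is the choice of a perfect matching as the hidden set, and its analysis by the classical count for fixed points of a random permutation.

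Section 2 records an elementary fact on submodular functions, and Section 3 proves the lower bound. Section 4, which the lower bound does not use, gives the matching algorithm.

## 2. Submodular Functions and Truncation

A set function $f$ is *monotone* if $X\subseteq Y$ implies $f(X)\le f(Y)$. Recall that $f$ is monotone and submodular exactly when, for each element $e$, the increment $f(X\cup\{e\})-f(X)$ is nonnegative and nonincreasing in $X\subseteq F\setminus\{e\}$. Such functions are closed under addition. It is well known that they are also closed under truncation.

**Lemma 1.** *If $f$ is monotone and submodular, then so is $\min\{a,f\}$ for any constant $a$.*

*Proof.* The increment of $\min\{a,f\}$ is the smaller of $f(X\cup\{e\})-f(X)$ and $\max\{0,a-f(X)\}$. Both are nonnegative and nonincreasing in $X$. □

## 3. Hardness of the Submodular Edge Cover Problem

We restrict only the number of oracle calls. An algorithm may be adaptive and randomized, and its running time is arbitrary.

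**Theorem 2.** *No algorithm with polynomially many value oracle calls approximates the submodular edge cover problem within a factor of $o(k\ln\ln k/\ln k)$ with success probability bounded away from zero. This holds even for monotone cost functions on complete bipartite graphs. In particular, the factors $o(k/\ln^2k)$ and $\mathrm O(k^{1-\varepsilon})$, for any fixed $\varepsilon>0$, are impossible.*

### 3.1 A random matching

Let $H=(W,F)$ be the complete bipartite graph $K_{m,m}$, so that $k=2m$. Choose $M$ uniformly from its $m!$ perfect matchings. For an integer $t$ with $1\le t\le m$, define

$$
\begin{aligned}
\sigma(X)&=\min\{m,\ |X|\},\\
\rho_M(X)&=\min\bigl\{m,\ |X\setminus M|+\min\{t,|X\cap M|\}\bigr\}\qquad(X\subseteq F).
\end{aligned}
$$

Both functions are monotone and submodular by Lemma 1, and $0\le\rho_M\le\sigma$. Every edge cover $X$ has at least $m$ edges, so $\sigma(X)=m$. In contrast, the edge cover $M$ has $\rho_M(M)=t$.

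### 3.2 Comparison on a single query

**Lemma 3.** *For every fixed $X\subseteq F$, we have $\Pr(\rho_M(X)\ne\sigma(X))\le 1/t!$.*

*Proof.* Before drawing $M$, fix a subset $Y\subseteq X$ with $|Y|=\sigma(X)\le m$. If $|Y\cap M|<t$, then

$$\sigma(X)=|Y|=\rho_M(Y)\le\rho_M(X)\le\sigma(X).$$

Hence the two functions can differ at $X$ only if $M$ contains $t$ edges of $Y$. There are at most $\binom mt$ ways to choose $t$ edges of $Y$, and each choice lies in at most $(m-t)!$ perfect matchings. The probability is therefore at most

$$\binom mt\frac{(m-t)!}{m!}=\frac1{t!}.\qquad\square$$

### 3.3 Proof of the lower bound

*Proof of Theorem 2.* Suppose that an algorithm $\mathcal A$ makes at most $q=k^c$ oracle calls for all large $k$, where $c$ is a positive integer. Put $t=\lceil(c+1)\ln k/\ln\ln k\rceil$. For large $k$ we have $t\le m$ and $t!\ge(t/\mathrm e)^t=k^{c+1-o(1)}$, so $(q+1)/t!=o(1)$.

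Fix the random bits of $\mathcal A$ and run it on $\sigma$. Its queries and its output form a list of at most $q+1$ sets that does not depend on $M$. By Lemma 3, with probability at least $1-(q+1)/t!$, the function $\rho_M$ agrees with $\sigma$ on the whole list. In that event, the run on $\rho_M$ receives the same answers, call by call, and returns the same set $X$. If $X$ is an edge cover, then $\rho_M(X)=\sigma(X)=m$.

Averaging over the random bits, we find a matching $M$ such that, on input $\rho_M$, the algorithm returns an edge cover of cost less than $m$ with probability at most $(q+1)/t!$. This input has $\mathrm{OPT}\le t$. Thus $\mathcal A$ achieves a factor smaller than

$$\frac mt=\Omega\!\left(\frac{k\ln\ln k}{\ln k}\right)$$

only with probability $o(1)$. □

The same proof works on the complete graph $K_{2m}$, which is the graph used in [9]. There, $t$ given edges lie in a uniformly random perfect matching with probability at most $\prod_{i=0}^{t-1}(2m-2i-1)^{-1}\le(m-t)!/m!$. The proof also applies unchanged when the output is required to be a perfect matching.

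## 4. Tightness of the Lower Bound

We now show that the order of the bound in Theorem 2 cannot be raised for simple graphs. The algorithm combines the greedy rule for set cover [1] with an idea of Svitkina and Fleischer [13]: draw enough samples that one has an unusually large overlap with an optimal solution, and extract a cheap subset by submodular function minimization. We use the fact that a submodular function given by a value oracle can be minimized in polynomial time [8, 12].

### 4.1 A sampling algorithm

As noted in [9], we may assume that $\rho$ is monotone. Indeed, $\rho^\circ(X)=\min\{\rho(Y)\mid X\subseteq Y\subseteq F\}$ is monotone and submodular [5, Section 3.1(b)], and one minimization gives both its value and a set $Y$ attaining it. Supersets of edge covers are edge covers, so it suffices to solve the problem for $\rho^\circ$.

We also assume $k\ge16$, since smaller instances can be solved by enumeration. In this section, put $t=\lfloor\ln k/\ln\ln k\rfloor$. Then $1\le t\le\ln k\le\sqrt k$ and $t^t\le k$. A *sample* on $U\subseteq W$ is a random map $\varphi:U\to F$ that independently assigns to each vertex a uniformly chosen incident edge.

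**Sampling algorithm for the submodular edge cover**

**Step 0:** Set $U:=W$ and $T:=\emptyset$.

**Step 1:** While $|U|\ge k/t$, do the following.

- **(1-1)** Draw $3k^3$ independent samples on $U$.
- **(1-2)** Among these samples $\varphi$ and all nonempty $Z\subseteq U$, find a pair minimizing $\rho(\varphi(Z))/|Z|$.
- **(1-3)** Set $T:=T\cup\varphi(Z)$ and $U:=U\setminus Z$.

**Step 2:** For each $u\in U$, add to $T$ an edge $e$ incident to $u$ with least $\rho(\{e\})$. Output $T$.

The output is always an edge cover, and Step 1 has at most $k$ iterations.

To implement Step (1-2), fix a sample $\varphi$. The function $g(Z)=\rho(\varphi(Z))$ is submodular because $\rho$ is monotone and submodular. We apply Dinkelbach's method [2], starting from $Z_0=U$. Given $Z_i$, put $\lambda_i=g(Z_i)/|Z_i|$ and minimize $h_i(Z)=g(Z)-\lambda_i|Z|$ over $Z\subseteq U$. If the minimum is zero, then $Z_i$ has the least ratio. Otherwise, let $Z_{i+1}$ be a minimizer. It is nonempty and has $\lambda_{i+1}<\lambda_i$.

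For $i\ge1$, adding the inequalities $h_i(Z_{i+1})<h_i(Z_i)$ and $h_{i-1}(Z_i)\le h_{i-1}(Z_{i+1})$ gives $(\lambda_{i-1}-\lambda_i)(|Z_i|-|Z_{i+1}|)>0$. The cardinalities therefore decrease, and at most $k+1$ minimizations are needed per sample. Hence the algorithm runs in polynomial time.

### 4.2 The approximation factor

**Theorem 4.** *On a simple graph with $k\ge16$ vertices, none of them isolated, the sampling algorithm achieves the factor $2k/t=\mathrm O(k\ln\ln k/\ln k)$ with probability at least $1-k\exp(-k)$.*

*Proof.* Fix an optimal edge cover $X^*$, and for each vertex $u$ fix an edge $e_u\in X^*$ incident to $u$. Consider an iteration of Step 1 and condition on the current set $U$. Its size $r$ satisfies $t\le k/t\le r\le k$.

For a sample $\varphi$, let $Z_\varphi=\{u\in U\mid\varphi(u)=e_u\}$. Since the graph is simple, each $u\in U$ belongs to $Z_\varphi$ independently with probability at least $1/k$. Comparing with $r$ independent trials of success probability $1/k$, we obtain

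$$
\Pr(|Z_\varphi|\ge t)\ \ge\ \binom rt k^{-t}\Bigl(1-\frac1k\Bigr)^{r-t}\ \ge\ \frac13\Bigl(\frac r{tk}\Bigr)^t\ \ge\ \frac1{3t^{2t}}\ \ge\ \frac1{3k^2}.
$$

Thus, except with probability at most $\exp(-k)$, one of the $3k^3$ samples has $|Z_\varphi|\ge t$. Since $\varphi(Z_\varphi)\subseteq X^*$ and $\rho$ is monotone, the ratio found in Step (1-2) is then at most $\mathrm{OPT}/t$.

With probability at least $1-k\exp(-k)$, this happens in every iteration. The selected sets $Z$ are disjoint, so the costs of the edge sets added in Step 1 sum to at most $(k/t)\,\mathrm{OPT}$. Step 2 adds fewer than $k/t$ edges, and the edge chosen for $u$ costs at most $\rho(\{e_u\})\le\mathrm{OPT}$. A nonnegative submodular function is subadditive, and hence $\rho(T)\le(2k/t)\,\mathrm{OPT}$. □
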